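\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\icube}{\texorpdfstring{$\mathrm{I}^3$}{I3}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\bf\LARGE A counting proof of false discovery control\\[4pt]
for interactive identification of treatment effects}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Why can an analyst who unmasks treatment assignments in any order she likes not inflate the false discovery rate (FDR)? Duan, Wasserman and Ramdas proved that their \icube{} algorithm controls the FDR by appealing to an optional stopping lemma of Lei and Fithian. We give a self-contained proof that consists of a deterministic count and a change of variables. Fix the data, and consider the subjects who would be identified if their own assignment alone were flipped. The analyst cannot tell these flips apart, so each of these subjects is counted against all the others in the FDR estimate. The theorem follows in one line, with no martingale and no binomial calculation. The same count handles (a) cross-fitting and (b) biased signs, which arise with nonpositive effects.
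\end{abstract}

\section{Introduction}

The \icube{} algorithm of Duan, Wasserman and Ramdas~\cite{dwr} selects participants of a randomized experiment who appear to benefit from treatment. An analyst removes unpromising subjects one at a time, learning the treatment assignment of each, until an estimate of the FDR is at most $\alpha$. The main theorem of~\cite{dwr} says that the true FDR is then at most $\alpha$, whatever her strategy.

Its proof follows one run of the algorithm through time and tracks the conditional law of the assignments that remain hidden. We instead compare runs on neighboring assignment vectors. The interaction is then handled without any probability, as the next example shows.

\subsection{A small example}\label{sec:example}

Each subject has a hidden sign, and flipping the subject's assignment reverses it. The algorithm stops when the remaining subjects satisfy $1+\#\{\text{negative}\}\le\alpha\cdot\#\{\text{positive}\}$, and identifies the positive ones among them. Let $\alpha=1/2$, and let the analyst always remove the subject with the largest label. Start from the signs $(+,+,+,-,-,-)$ and flip one negative subject.

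\begin{center}
\begin{tabular}{ccccc}
flipped subject & signs & removed & identified & share of the flipped subject\\
\hline
4 & $(+,+,+,+,-,-)$ & 6 & $\{1,2,3,4\}$ & $1/4$\\
5 & $(+,+,+,-,+,-)$ & 6 & $\{1,2,3,5\}$ & $1/4$\\
6 & $(+,+,+,-,-,+)$ & 6, 5, 4 & $\{1,2,3\}$ & $0$
\end{tabular}
\end{center}

The last column is the fraction of the identified set that the flipped subject makes up. The two runs in which it is nonzero look the same to the analyst, and the shares add up to $\alpha$. We will show that they never add up to more.

\subsection{Problem setup}

Subject $i\in[n]=\{1,\dots,n\}$ has covariates $X_i$, potential outcomes $Y_i^T,Y_i^C$, an assignment $A_i\in\{0,1\}$ and an observed outcome $Y_i=A_iY_i^T+(1-A_i)Y_i^C$. Write $X,Y,A$ for the full vectors. As in~\cite{dwr}, the null hypothesis for subject $i$ is either
\begin{equation}\label{eq:null-dist}
(Y_i^T\mid X_i)\overset{d}{=}(Y_i^C\mid X_i)
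\end{equation}
or, with fixed or random potential outcomes,
\begin{equation}\label{eq:null-sharp}
Y_i^T=Y_i^C\quad\text{almost surely}.
\end{equation}
The setting is a Bernoulli randomized experiment without interference, by which we mean:
\begin{enumerate}
\item[(i)] $A$ is uniform on $\{0,1\}^n$ and independent of the covariates and potential outcomes;
\item[(ii)] given $X_i$, the pair $(Y_i^T,Y_i^C)$ is independent of $(X_j,Y_j^T,Y_j^C)_{j\ne i}$.
\end{enumerate}
Assumption (ii) is not needed for the null~\eqref{eq:null-sharp}. Remark~\ref{rmk:assumptions} compares these assumptions with the wording in~\cite{dwr}. If $\Hn$ is the set of true nulls, the FDR of an identified set $\D$ is
\[
\mathrm{FDR}=\E\left[\frac{|\D\cap\Hn|}{\max\{|\D|,1\}}\right].
\]

\subsection{An overview of the proof}

The false discovery proportion is the sum of the shares of the null subjects. We bound its mean in two steps.
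\begin{enumerate}
\item \textbf{Flip.} Flipping the assignment of a null subject preserves the law of the data. We may therefore compute each null's share after its own flip.
\item \textbf{Count.} Suppose that $k$ subjects are identified after their own flip. In the run belonging to any one of them, the other $k-1$ survive to the end with negative signs. By the stopping rule, that run identifies at least $k/\alpha$ subjects. Each of the $k$ shares is thus at most $\alpha/k$.
\end{enumerate}

\subsubsection{Related work: optional stopping}

The proof in~\cite{dwr} cites Lemma~2 of Lei and Fithian~\cite{lf}, which descends from the martingale arguments of Storey, Taylor and Siegmund~\cite{sts} and Barber and Cand\`es~\cite{bc}. Written out in full, this route first bounds the FDR by $\alpha\,\E[V^+/(1+V^-)]$, where $V^\pm$ count the surviving nulls of each sign. It enlarges the analyst's filtration using the unknown set $\Hn$, and shows that the hidden null signs stay exchangeable after each adaptive step. It then checks a supermartingale inequality, applies optional stopping, and evaluates a binomial expectation. Our proof uses none of these steps.

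\subsubsection{Related work: leave-one-out arguments}

Splitting the FDR into one term per null is classical; see Benjamini and Yekutieli~\cite{by}. Our closest antecedent is the leave-one-out analysis of the knockoff filter by Barber, Cand\`es and Samworth~\cite{bcs}, where the order of removal is fixed in advance. We take two ideas from it: changing one null sign, and comparing the results of two such changes. Their argument passes to the ratio $V^+/(1+V^-)$, introduces a modified threshold for each hypothesis, conditions on the other statistics, and proves an identity between the modified thresholds in order to put all terms over a common denominator. Also for a fixed order, He et al.~\cite{he} argue by counting the positive nulls between consecutive negative ones.

Gui, Small and Ren~\cite[Theorem~1]{gsr} prove FDR control for a screening procedure with an adaptive order and biased signs, by what they describe as a conditioning and leave-one-out analysis. We therefore claim no priority for using such reasoning with an adaptive order. The information that their screening order may use does not include the number of hidden positive signs, which the \icube{} analyst sees. (This comparison is based on the main text of~\cite{gsr}, not on its appendix.)

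Our contribution is to reduce the theorem to Lemma~\ref{lem:count}, an inequality about the output of the unmodified algorithm. It holds for every dataset and every \icube{} analyst, and it mentions neither the nulls nor a probability distribution. The ratio $V^+/(1+V^-)$, the auxiliary thresholds and the conditioning all drop out.

\subsubsection{Paper outline}

Section~\ref{sec:main} recalls the algorithm and states the FDR guarantees for \icube{} and Crossfit-\icube{}. Section~\ref{sec:biased} treats biased signs, and Section~\ref{sec:summary} concludes. The proofs are in Appendix~\ref{apd:proofs}. The main theorem needs only Lemma~\ref{lem:count} and Appendix~\ref{apd:main}.

\section{The interactive algorithm and its FDR control}\label{sec:main}

Let $W=(X,Y,\xi)$ be the public information, where the seed $\xi$ is independent of everything else and carries any randomness the analyst uses. From $W$ she builds an arbitrary outcome model $\widehat m$. The estimated effect for subject $i$ is
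\[
\widehat\Delta_i=4(A_i-1/2)\,(Y_i-\widehat m(X_i)).
\]
Call $i$ \emph{positive} if $\widehat\Delta_i>0$ and \emph{negative} otherwise. For $a\in\{0,1\}^n$, let $a^i$ be $a$ with its $i$th coordinate flipped. With $W$ held fixed, this flip negates $\widehat\Delta_i$ and changes no other estimate. The only probabilistic fact that we need is the symmetry
\begin{equation}\label{eq:flip}
(W,A^i)\overset{d}{=}(W,A)\qquad\text{for every } i\in\Hn .
\end{equation}

\subsection{The \icube{} algorithm}

Algorithm~\ref{alg} restates the procedure of~\cite{dwr}. There $\R_0=[n]$; we allow any initial set in order to cover cross-fitting as well. The positive and negative members of the candidate set $\R_t$ are denoted by $\R_t^+$ and $\R_t^-$.

\begin{algorithm}[h]
\caption{The \icube{} procedure of~\cite{dwr} at level $\alpha\in(0,1)$.}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initial state:} $\R_0\subseteq[n]$ is determined by $W$. The analyst sees $W$, $(A_j)_{j\notin\R_0}$ and $|\R_0^+|$.
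\STATE \textbf{For} $t=0,1,\dots$:
\STATE 1. If $1+|\R_t^-|\le\alpha|\R_t^+|$ or $\R_t=\emptyset$, set $\tau=t$, output $\D=\R_\tau^+$ and stop.
\STATE 2. Otherwise the analyst picks $i_t^*\in\R_t$, as any measurable function of what she has seen.
\STATE 3. Set $\R_{t+1}=\R_t\setminus\{i_t^*\}$, and unmask $A_{i_t^*}$.
\end{algorithmic}
\end{algorithm}

The analyst can compute each $|\R_t^\pm|$ by subtraction. Hence \emph{every decision, whether to stop or whom to remove, is a function of $W$, the initial count $|\R_0^+|$ and the assignments unmasked so far.} The following is Theorem~1 of~\cite{dwr}, and the new proof is in Appendix~\ref{apd:main}.

\begin{theorem}\label{thm:main}
Assume (i), and also (ii) if the null is~\eqref{eq:null-dist}; or, more generally, assume only~\eqref{eq:flip}. For every analyst, the output of Algorithm~\ref{alg} satisfies
\[
\E\left[\frac{|\R_\tau^+\cap\Hn|}{\max\{|\R_\tau^+|,1\}}\right]\le\alpha .
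\]
Under (i) and the null~\eqref{eq:null-sharp}, the bound also holds conditionally on the covariates and potential outcomes.
\end{theorem}

\begin{remark}\label{rmk:assumptions}
For fixed potential outcomes, (i) is the assumption of~\cite{dwr}. For random ones, that paper words the absence of interference pairwise, as $Y_i\perp A_j\mid X$ for $i\ne j$. Its proof uses the joint form: the null assignments are independent fair coins given all outcomes and covariates (and the non-null assignments, which the analyst may see). That statement is equivalent to~\eqref{eq:flip}, so Theorem~\ref{thm:main} loses no generality.

A joint reading cannot be avoided. Let $S$ be a fair $\pm1$ sign independent of $A$. Take no covariates, $\widehat m=0$, and $Y_i^T=S$, $Y_i^C=-S$ for all $i$. Then (i), the pairwise condition and every null~\eqref{eq:null-dist} hold. But $\widehat\Delta_i=2S$ for all $i$, so with $\R_0=[n]$ the FDR is $1/2$ once $n\ge1/\alpha$. Zhang~\cite{zhang} studies failures of this kind for the knockoff threshold.
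\end{remark}

\subsection{Crossfit-\icube{}}

The version recommended in~\cite{dwr} splits the subjects at random into halves $\mathcal I$ and $\mathcal{II}$. It runs Algorithm~\ref{alg} at level $\alpha/2$ with $\R_0=\mathcal I$, runs it separately with $\R_0=\mathcal{II}$, and reports the union. No information passes between the runs. The following is Theorem~2 of~\cite{dwr} (proof in Appendix~\ref{apd:cross}).

\begin{theorem}\label{thm:cross}
Under the assumptions of Theorem~\ref{thm:main}, Crossfit-\icube{} has $\mathrm{FDR}\le\alpha$.
\end{theorem}

\section{\icube{} with biased signs}\label{sec:biased}

The lemma of Lei and Fithian also allows null signs that are not fair, and so does our count. Let each subject in $\R_0$ carry a hidden random vector $Z_i$, unmasked on removal in place of $A_i$. Let $W$ be whatever is public at the start, apart from the count, and let $\widehat\Delta_i$ be any function of $(W,Z_i)$. Bounds of the following form are known~\cite{lf,gsr}; we derive this one in Appendix~\ref{apd:biased}.

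\begin{theorem}\label{thm:biased}
Suppose that, given $W$ and the non-null $Z_j$, the null $Z_i$ are independent and each is positive with probability at most $q<1$. Then Algorithm~\ref{alg} has $\mathrm{FDR}\le\alpha q/(1-q)$.
\end{theorem}

For example, the variant MaY-\icube{} of~\cite{dwr} hides $Z_i=(Y_i,A_i)$ on one half of the sample and fits $\widehat m$ on the other half, so that $c=\widehat m(X_i)$ is fixed given $W$. Its null says that $Y_i^T$ is stochastically no larger than $Y_i^C$ given $X_i$. Under (i) and (ii) the $Z_i$ are independent given $W$, and a null is positive with probability
\[
\tfrac12\,\Prob(Y_i^T>c\mid X_i)+\tfrac12\,\Prob(Y_i^C<c\mid X_i)\le\tfrac12 .
\]
Thus Theorem~\ref{thm:biased} applies to each half with $q=1/2$.

\section{Summary}\label{sec:summary}

FDR control for \icube{} comes from two separate facts. Randomization lets us flip the assignment of one null subject. Masking ensures that the analyst cannot notice when a hidden positive sign and a hidden negative sign trade places. The second fact is deterministic, and it is all that has to be said about the analyst. The count also explains the ``$+1$'' in the stopping rule: it stands for the flipped subject.

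\appendix

\section{Proofs of FDR control}\label{apd:proofs}

Let $\D(w,a)$ be the output of Algorithm~\ref{alg} with public information $w$ and assignment vector $a$. Define the \emph{share} of subject $i$ as
\[
s_i(w,a)=\frac{\mathbf 1\{i\in\D(w,a)\}}{\max\{|\D(w,a)|,1\}}.
\]

\begin{lemma}\label{lem:count}
For every analyst, every $w$ and every $a\in\{0,1\}^n$, we have $\sum_{i=1}^n s_i(w,a^i)\le\alpha$.
\end{lemma}

\begin{proof}
The nonzero terms are indexed by $J=\{i: i\in\D(w,a^i)\}\subseteq\R_0$. Each $i\in J$ is positive under $a^i$, hence negative under $a$.

Take distinct $i,j\in J$. Their signs are $(+,-)$ under $a^i$ and $(-,+)$ under $a^j$, and all other assignments agree. So the runs on $a^i$ and $a^j$ have the same initial count, and they make the same decisions up to and including the first removal of $i$ or $j$. There is no such removal, because the first run never removes $i$ and the second never removes $j$. Thus $j$ belongs to $\R_\tau^-$ in the run on $a^i$.

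For each $i\in J$, the run on $a^i$ therefore ends with $J\setminus\{i\}\subseteq\R_\tau^-$. Its output is nonempty, so the stopping rule gives
\[
|J|\le1+|\R_\tau^-|\le\alpha\,|\D(w,a^i)|.
\]
Each of the $|J|$ nonzero terms is therefore at most $\alpha/|J|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{apd:main}

\begin{proof}
By~\eqref{eq:flip} and Lemma~\ref{lem:count},
\[
\mathrm{FDR}=\sum_{i\in\Hn}\E\,s_i(W,A)=\E\sum_{i\in\Hn}s_i(W,A^i)\le\alpha .
\]

It remains to check that a randomized experiment satisfies~\eqref{eq:flip}. Let $W(a)$ be the public information that the assignment $a$ would produce. The vectors $W(a)$ and $W(a^i)$ differ only in whether they contain $Y_i^T$ or $Y_i^C$. For $i\in\Hn$ they have the same law, by~\eqref{eq:null-sharp}, or by~\eqref{eq:null-dist} and (ii). By (i), these are the laws of $W$ given the equally likely events $A=a$ and $A=a^i$. This proves~\eqref{eq:flip}.

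Finally, (i) and~\eqref{eq:null-sharp} remain true after conditioning on the covariates and potential outcomes, which gives the conditional statement.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cross}}\label{apd:cross}

\begin{proof}
Include the random split in $\xi$, and let $\D_1,\D_2$ be the two outputs. Then
\[
\frac{|(\D_1\cup\D_2)\cap\Hn|}{\max\{|\D_1\cup\D_2|,1\}}
\le\frac{|\D_1\cap\Hn|}{\max\{|\D_1|,1\}}+\frac{|\D_2\cap\Hn|}{\max\{|\D_2|,1\}},
\]
and each term on the right has mean at most $\alpha/2$ by Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:biased}}\label{apd:biased}

\begin{proof}
Condition on $W$ and the non-null $Z_j$. For $i\in H=\Hn\cap\R_0$, let $p_i\le q$ be the probability that $i$ is positive. Draw, all independently, a bit $B_i\sim\mathrm{Bernoulli}(p_i)$, a vector $Z_i(0)$ from the law of $Z_i$ given that $i$ is negative, and a vector $Z_i(1)$ from its law given that $i$ is positive. (If $p_i=0$, set $Z_i(1)=Z_i(0)$.) The family $(Z_i(B_i))_{i\in H}$ has the law of $(Z_i)_{i\in H}$, so we may run the algorithm on it.

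Condition also on all the pairs $(Z_i(0),Z_i(1))$. The shares are now functions $s_i(b)$ of the bit vector $b\in\{0,1\}^H$. The proof of Lemma~\ref{lem:count} used two properties of a bit: it affects only its own subject's hidden data and sign, and at most one of its values makes that subject positive. Both hold here, so $\sum_{i\in H}s_i(b^i)\le\alpha$ for every $b$.

Put $\kappa=q/(1-q)$. If $s_i(b)>0$, then $b_i=1$, and so $\Prob(B=b)\le\kappa\,\Prob(B=b^i)$. Hence
\[
\sum_{i\in H}\E\,s_i(B)\le\kappa\sum_{i\in H}\sum_b\Prob(B=b^i)\,s_i(b)=\kappa\,\E\sum_{i\in H}s_i(B^i)\le\kappa\alpha .
\]
Averaging over the conditioning completes the proof.
\end{proof}

\end{document}
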